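\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\Sym}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Exact Facial Reduction in Polynomial Time for Equality-Generated
SDP--RLT Relaxations with Few Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equality-generated SDP--RLT relaxation of a nonempty binary set
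$\{x\in\{0,1\}^n:Ax=b\}$ is known to have singularity degree at most
$\min\{m,n-m\}$, where $0<m=\rank(A)<n$. We show that whenever this bound is
a constant, the singularity degree can be computed exactly in polynomial time.
For integer data of bit length $\tau$, a deterministic algorithm finds the
singularity degree, a shortest facial-reduction sequence, and the minimal face
in $2^{m^{O(1)}}n^{O(m)}\tau^{O(1)}$ bit operations. The algorithm relies on
the existence of a binary solution but is not given one. The same expression
bounds the logarithm of the constant in the H\"older error bound. Hence, for
fixed $m$, the optimal value of the relaxation can be approximated in
polynomial time without any Slater condition. The algebraic degree of the
output can be $n^{\Omega(m)}$, and the H\"older exponent $2^{-m}$ is attained.
When $m$ is unrestricted, deciding whether the singularity degree equals one
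is at least as hard as deciding strict feasibility of a general semidefinite
system.
\end{abstract}

\section{Introduction}

Facial reduction restores Slater's condition in a semidefinite program (SDP)
by passing to the minimal face that contains the feasible set \cite{BW}. The
least number of steps is the singularity degree, which supplies the exponent
in Sturm's error bound \cite{Sturm}. No efficient method is known for
computing either the face or the degree; see \cite[Section~3]{Pataki}. Each
step asks for an exact solution of an auxiliary SDP, and that solution becomes
part of the data of the next step.

We study this problem for a standard relaxation of binary programs, based on
the Reformulation--Linearization Technique (RLT). For $A\in\Z^{m\times n}$ of
rank $m$, with $0<m<n$, and for $b\in\Z^m$, let
\[
 P(A,b):=\{x\in\{0,1\}^n\mid Ax=b\}
\]
and
\[
 \mathcal R(A,b):=\left\{Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0
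 \ \middle|\ \diag(X)=x,\ Ax=b,\ AX=bx^T\right\}.
\]
Hu \cite{Hu} proved that $\sd(\mathcal R(A,b))\le\min\{m,n-m\}$ if
$P(A,b)\ne\emptyset$, and that this bound is sharp. The bound is proposed
there as a substitute for a quantity that cannot be read from the data. Two
questions remain. Can the singularity degree and the minimal face of a given
instance be computed? Can the constant in the error bound, as well as its
exponent, be bounded in advance? Without the constant, no prescribed residual
guarantees that a numerical solution is close to the feasible set.

We answer both questions under the same hypothesis $P(A,b)\neq\emptyset$.
Let $\tau\ge2$ bound the bit lengths of the entries of $A$ and $b$. Our main
result, Theorem~\ref{thm:algorithm}, computes the singularity degree, a
shortest facial-reduction sequence, and the minimal face in
\begin{equation}\label{eq:moderate}
 2^{m^{O(1)}}\,n^{O(m)}\,\tau^{O(1)}
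\end{equation}
bit operations. Theorem~\ref{thm:error} shows that every matrix $Y$ with
constraint residual $\varepsilon\le1$ satisfies
\[
 \dist(Y,\mathcal R(A,b))\le\kappa\,\varepsilon^{2^{-\sd(\mathcal R(A,b))}},
\]
where $\log\kappa$ is also bounded by \eqref{eq:moderate}. For fixed $m$, the
optimal value of any linear objective over $\mathcal R(A,b)$ can therefore be
approximated in polynomial time, and it has nearly optimal dual certificates
of polynomial size.

The hypothesis $P(A,b)\ne\emptyset$ is NP-hard to check even for $m=1$, and
the algorithm never constructs a binary solution. The existence of one is
nevertheless what makes the proof work. It forces the multiplier of each
equation $X_{ii}=x_i$, at the first step that uses this equation, to be a
linear function of the $i$th column of $A$, up to sign. All these linear
functions together have at most $m$ parameters, and the supports and signs can
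be chosen in only $n^{O(m)}$ ways. Once they are fixed, the entire sequence
takes place in a space of dimension $O(m^2)$. The remaining algebraic problem
has only $m$ variables in which its degree depends on $n$. Without the
hypothesis, even deciding whether $\mathcal R(A,b)$ is nonempty for $m=2$
requires comparing a sum of square roots with an integer.

\paragraph{Relation to prior work.}
Porkolab and Khachiyan \cite{PK} decide semidefinite feasibility in polynomial
time when the matrix order or the number of constraints is fixed. Henrion,
Naldi, and Safey El Din \cite{HNS} treat degenerate feasible sets when the
order or the number of variables is fixed. For $\mathcal R(A,b)$ with fixed
$m$, all these parameters can grow with $n$. The factor $n^{O(m)}$ in
\eqref{eq:moderate} is the one that \cite{PK} obtains for an SDP with only $m$
constraints in total.

For the Shor relaxation, which omits $AX=bx^T$, the minimal face can be found
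by linear programming \cite{HuShor}. With these equations, the relaxation is a
face of the set of correlation matrices. The case $m=1$ is then governed by a
polygon inequality \cite{DP}, and \cite{SCPW} gives a sufficient condition for
nonemptiness for general $m$. Bhardwaj, Chen, and Narayanan
\cite[Corollary~7.5]{BCN} reduce general semidefinite feasibility to
nonemptiness of such a face. Proposition~\ref{prop:hard} is a counterpart of
their reduction for the singularity degree.

Nishijima, Li, and Louren\c{c}o \cite{NLL} give explicit expressions for the
constant in Sturm's bound; our concern is its size as a function of the input
length. O'Donnell \cite{OD} showed that sum-of-squares certificates can need
exponentially many bits. Raghavendra and Weitz \cite{RW} showed this for
binary systems, and gave a positive result when the polynomials vanishing on
the solution set have low-degree derivations. We make no such assumption.

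From \cite{Hu} we use the bound on the number of steps. The linearity of the
\emph{first} multiplier also appears there. Enumerating the cells of an
arrangement is a familiar device in fixed-rank binary optimization
\cite{AFLS}. The new ingredients are the description of all steps by $m$
parameters and the compression that follows from it.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the results that we use.
Section~\ref{sec:structure} describes the facial-reduction sequences, and
Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:error}
proves the error bound. Section~\ref{sec:limits} gives lower bounds and
hardness results. The appendix proves an estimate for polynomial systems.

\section{SDP--RLT relaxations and exact computation}\label{sec:prelim}

\subsection{Notation}

Put $N:=n+1$ and index $\R^N$ by $0,\ldots,n$. Norms are Euclidean or
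Frobenius. For a subspace $V\subseteq\R^N$, let
$F(V):=\{Z\succeq0\mid\range(Z)\subseteq V\}$. For $\mu\in\R^N$, let
$q_\mu(z):=\sum_i\mu_iz_i^2$. For an index set $J$, we identify $\R^J$ with the
vectors supported on $J$.

A quantity is \emph{moderate} if it is bounded by \eqref{eq:moderate} with
absolute implied constants. A fixed polynomial in moderate quantities is
moderate. We write $u\lesssim v$ if $u\le2^Tv$ for a moderate $T$.

\subsection{Multiplier sequences}

We pass to the variables $z_0=1$ and $z_i=1-2x_i$. Set
\[
 B:=\begin{pmatrix}2b-A\one&A\end{pmatrix}
   =\begin{pmatrix}a_0&\cdots&a_n\end{pmatrix},
 \qquad Q:=\begin{pmatrix}1&0\\\one&-2I\end{pmatrix}.
\]
The congruence $Y\mapsto QYQ^T$ carries the affine equations of
$\mathcal R(A,b)$ to those of
\[
 \mathcal E(B):=\{Z\succeq0\mid\diag(Z)=\one,\ BZ=0\}.
\]
It therefore preserves facial-reduction sequences. Except in
Subsection~\ref{sub:empty}, we assume that $P(A,b)\ne\emptyset$. Equivalently,
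\begin{equation}\label{eq:promise}
 \text{there is a vector } s\in\{-1,1\}^N \text{ with } Bs=0.
\end{equation}

Let $V_0:=\ker B$. The \emph{reduced formulation} is the system
$\diag(Z)=\one$ over the cone $F(V_0)$. A \emph{multiplier sequence} is a list
$\mu^1,\ldots,\mu^d\in\R^N$ such that, for each $j$,
\[
 \one^T\mu^j=0,\qquad q_{\mu^j}\ge0\text{ on }V_{j-1},\qquad
 V_j:=\{z\in V_{j-1}\mid q_{\mu^j}(z)=0\}.
\]
Each $V_j$ is a subspace, and $\Pi_j$ denotes the orthogonal projector onto it.
Let $F(V_{\min})$ be the minimal face containing $\mathcal E(B)$. Every
feasible $Z$ satisfies $\langle\Diag(\mu^j),Z\rangle=0$, so
$V_{\min}\subseteq V_j$ for all $j$.

A sequence is \emph{strict} if $V_j\ne V_{j-1}$ for all $j$, and
\emph{complete} if $V_d=V_{\min}$. The strict complete sequences are the
facial-reduction sequences of the reduced formulation. Their least length is
denoted by $d^*$; their greatest length is the maximum singularity degree of
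that formulation.

\begin{thm}[{Hu \cite[Lemma~3.1, Proposition~1, Theorem~5.1]{Hu}}]\label{thm:hu}
Under \eqref{eq:promise}, every strict multiplier sequence has length at most
$\min\{m,n-m\}$, and $\sd(\mathcal R(A,b))=\max\{1,d^*\}$.
\end{thm}

A complete sequence of length $d^*\ge1$ gives the exposing matrices
\begin{equation}\label{eq:exposing}
 W_1=B^TB+\Pi_0\Diag(\mu^1)\Pi_0,\qquad W_j=\Diag(\mu^j)\quad(j\ge2)
\end{equation}
for $\mathcal E(B)$. Indeed, $W_1$ is positive semidefinite with kernel $V_1$,
and each $W_j$ is orthogonal to the affine constraint set. If $d^*=0$, take
$W_1=B^TB$ alone. In both cases, the matrices $Q^TW_jQ$ form a shortest
facial-reduction sequence for $\mathcal R(A,b)$.

\subsection{Computation with real algebraic numbers}

A real number field $\K=\Q(\alpha)$ is encoded by the minimal polynomial of
$\alpha$ and an isolating interval. Its elements are encoded as rational
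polynomials in $\alpha$ of degree less than $[\K:\Q]$. By \emph{size} we mean
encoding length, including that of the field. Arithmetic, sign determination,
linear algebra, and univariate factorization over $\K$ take polynomial time;
see \cite{BPR,Lenstra}.

Consequently, a nonzero $\beta\in\K$ of moderate size has an inverse of
moderate size, and $1\lesssim|\beta|\lesssim1$. Applying this and Cauchy's root
bound to the characteristic polynomial of $M^TM$ gives the following fact.
\begin{equation}\label{eq:singular}
 \begin{gathered}
 \text{Every nonzero singular value $\sigma$ of a matrix $M$ of moderate size over $\K$}\\
 \text{satisfies } 1\lesssim\sigma\lesssim1.
 \end{gathered}
\end{equation}

We use two standard algorithms \cite[Chapters~13 and~14]{BPR}. Their input
consists of $k$ integer polynomials of degree at most $\delta\geq2$ in $\nu$
variables, with coefficients of bit length at most $h\ge2$.
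\begin{description}
\item[(QE)] A prenex formula in these polynomials with a fixed number of
quantifier blocks can be converted to an equivalent quantifier-free formula in
$(k\delta)^{\nu^{O(1)}}h^{O(1)}$ bit operations. The output polynomials have
degree $\delta^{\nu^{O(1)}}$.
\item[(SP)] All realizable sign vectors of these polynomials, with a real
sample point for each, can be listed in $(k\delta)^{O(\nu)}h^{O(1)}$ bit
operations. Each point is given over a number field of degree
$\delta^{O(\nu)}$.
\end{description}

\section{The structure of facial-reduction sequences}\label{sec:structure}

A multiplier sequence has $dN$ real entries, which is too many for (QE) or
(SP). This section replaces them by a combinatorial pattern and $m^{O(1)}$
real numbers.

\subsection{Multipliers on newly used coordinates}

Given a multiplier sequence, let $U_j$ be the set of indices at which
$\mu^1,\ldots,\mu^j$ all vanish, so that $U_0=\{0,\ldots,n\}$. Put
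\[
 I_j:=U_{j-1}\setminus U_j,\qquad
 I_j^\pm:=\{i\in I_j\mid\pm\mu^j_i>0\},\qquad
 R_j:=\spn\{a_i\mid i\in U_j\}.
\]

\begin{lem}\label{lem:linear}
Let $s$ satisfy \eqref{eq:promise}. For each $j=1,\ldots,d$, there is
$\lambda_j\in R_{j-1}\cap R_j^\perp$ such that
\begin{equation}\label{eq:linear}
 s_i\mu^j_i=\lambda_j^Ta_i\qquad(i\in U_{j-1}).
\end{equation}
Moreover, $a_i\in R_{j-1}\setminus R_j$ for $i\in I_j$, and the columns indexed
by $I_j^-$ are linearly independent modulo $R_j$.
\end{lem}

\begin{proof}
The first $j-1$ multipliers vanish on $U_{j-1}$, so
\begin{equation}\label{eq:untouched}
 \ker B\cap\R^{U_{j-1}}\subseteq V_{j-1}.
\end{equation}
Since $q_{\mu^l}(s)=\one^T\mu^l=0$ for every $l$, the vector $s$ lies in every
$V_l$. It is thus a zero of the positive semidefinite form $q_{\mu^j}$ on
$V_{j-1}$. Hence $\sum_i\mu_i^js_iz_i=0$ for all $z\in V_{j-1}$.

By \eqref{eq:untouched}, the vector $(s_i\mu_i^j)_{i\in U_{j-1}}$ lies in the
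row space of $(a_i)_{i\in U_{j-1}}$. This gives \eqref{eq:linear}, and we may
project $\lambda_j$ onto $R_{j-1}$. The left side of \eqref{eq:linear} is zero
on $U_j$ and nonzero on $I_j$. Therefore $\lambda_j\perp R_j$, and
$a_i\notin R_j$ for $i\in I_j$.

A dependence modulo $R_j$ among the columns in $I_j^-$ would give a vector
$z\in\ker B$ that is supported on $I_j^-\cup U_j$ and nonzero on $I_j^-$. Then
$q_{\mu^j}(z)<0$, although $z\in V_{j-1}$ by \eqref{eq:untouched}.
\end{proof}

\subsection{Patterns}

We now record the conclusion of Lemma~\ref{lem:linear} without reference to
$s$. A \emph{pattern of length $d$} consists of the following data.
\begin{enumerate}
\item A chain $\R^m=R_0\supseteq\cdots\supseteq R_d$ of subspaces spanned by
columns of $B$. It defines $I_j:=\{i\mid a_i\in R_{j-1}\setminus R_j\}$ and
$U:=\{i\mid a_i\in R_d\}$.
\item Partitions $I_j=I_j^+\cup I_j^-$ in which the columns indexed by $I_j^-$
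are linearly independent modulo $R_j$.
\item Signs $\sigma_i\in\{-1,1\}$, for $i\notin U$, such that the cone
\[
 \Lambda:=\{(\lambda_1,\ldots,\lambda_d)\mid
 \lambda_j\in R_{j-1}\cap R_j^\perp,\quad
 \sigma_i\lambda_j^Ta_i>0\text{ for all $j$ and }i\in I_j\}
\]
is nonempty.
\end{enumerate}
The spaces $R_{j-1}\cap R_j^\perp$ have total dimension at most $m$, so
$\Lambda$ has at most $m$ coordinates. For $\lambda\in\Lambda$, define positive
weights
\[
 w_i:=\sigma_i\lambda_j^Ta_i\quad(i\in I_j),\qquad w_i:=1\quad(i\in U).
\]
Vectors $\mu^1,\ldots,\mu^d$ \emph{follow} the pattern at $\lambda$ if
\begin{equation}\label{eq:follow}
 \mu_i^j=\pm w_i\quad(i\in I_j^\pm),\qquad
 \mu_i^j=0\quad(i\in I_{j+1}\cup\cdots\cup I_d\cup U).
\end{equation}
The entries of $\mu^j$ on $I_1\cup\cdots\cup I_{j-1}$ are unrestricted.

\begin{lem}\label{lem:patterns}
Every multiplier sequence follows some pattern at some $\lambda$. There are
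$n^{O(m)}$ patterns of length at most $m$, and they can be listed in moderate
time.
\end{lem}

\begin{proof}
For the first claim, use Lemma~\ref{lem:linear} and let $\sigma_i$ be the sign
of $\lambda_j^Ta_i$ for $i\in I_j$.

A chain is determined by its dimensions and by an ordered basis of columns,
obtained by extending a basis of $R_d$ successively to $R_{d-1},\ldots,R_0$.
Thus there are at most $(m+1)^dN^m$ chains. The set $\bigcup_jI_j^-$ has at
most $m$ elements. The signs form a sign vector of at most $N$ linear forms in
at most $m$ variables, and (SP) lists the $N^{O(m)}$ possibilities.
\end{proof}

\subsection{Compression to bounded dimension}

Fix a pattern and $\lambda\in\Lambda$. Its \emph{blocks} are the $2d+1$
labeled, possibly empty, sets $I_1^+,I_1^-,\ldots,I_d^+,I_d^-,U$. For a block
$J$, put
\[
 G_J:=\sum_{i\in J}\frac{a_ia_i^T}{w_i},\qquad
 \mathcal M_J:=\spn\{a_ia_i^T\mid i\in J\},\qquad
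 K_J:=\ker B\cap\R^J.
\]
Let $p:=(2d+1)m$, and write $\theta\in\R^p$ as a family of vectors
$\theta_J\in\R^m$, one for each block. Define $H\in\R^{N\times p}$ and $\Gamma$
by
\[
 (H\theta)_i:=\frac{a_i^T\theta_J}{w_i}\quad(i\in J),\qquad
 \Gamma\theta:=BH\theta=\sum_JG_J\theta_J.
\]

Consider block-diagonal matrices $M_1,\ldots,M_d\in\Sym^p$ with diagonal blocks
$M_{j,J}\in\Sym^m$. Set $\Theta_0:=\ker\Gamma$ and
$\Theta_j:=\{\theta\in\Theta_{j-1}\mid\theta^TM_j\theta=0\}$. We call the
matrices \emph{admissible} if, for every $j$,
\begin{enumerate}
\item[(A1)] $M_{j,J}\in\mathcal M_J$ for $J=I_l^\pm$ with $l<j$;
$M_{j,J}=\pm G_J$ for $J=I_j^\pm$; and $M_{j,J}=0$ for all other blocks;
\item[(A2)] $\sum_{l\le j}\lambda_l^T(M_{j,I_l^+}+M_{j,I_l^-})\lambda_l=0$;
\item[(A3)] $\theta^TM_j\theta\ge0$ for all $\theta\in\Theta_{j-1}$.
\end{enumerate}

\begin{prop}\label{prop:compression}
The map $\mu^j\mapsto M_j:=H^T\Diag(\mu^j)H$ sends the lists satisfying
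\eqref{eq:follow} onto the lists satisfying {\rm(A1)}. A list satisfying
\eqref{eq:follow} is a multiplier sequence if and only if its image is
admissible. In that case,
\begin{equation}\label{eq:decomposition}
 V_j=H\Theta_j\oplus K_{I_{j+1}^+}\oplus\cdots\oplus K_{I_d^+}\oplus K_U
 \qquad(j=0,\ldots,d),
\end{equation}
and $\dim V_j-\dim\Theta_j$ depends only on $j$ and the pattern.
\end{prop}

\begin{proof}
The diagonal blocks of $H^T\Diag(\mu^j)H$ are
\begin{equation}\label{eq:blocks}
 M_{j,J}=\sum_{i\in J}\frac{\mu_i^j}{w_i^2}\,a_ia_i^T,
\end{equation}
and its other blocks are zero. This proves the first claim. For $J=I_l^\pm$ and
$i\in J$, we have $(\lambda_l^Ta_i)^2=w_i^2$. Thus
$\lambda_l^TM_{j,J}\lambda_l=\sum_{i\in J}\mu_i^j$, and (A2) is equivalent to
$\one^T\mu^j=0$.

Give $\R^J$ the inner product $\sum_{i\in J}w_iz_iz_i'$. The vectors
$(a_i^T\theta_J/w_i)_{i\in J}$ then form the orthogonal complement of $K_J$.
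Hence
\[
 \R^N=\range(H)\oplus\bigoplus_JK_J.
\]
Each $K_J$ lies in $\ker B$, and $K_{I_j^-}=\{0\}$ by the definition of a
pattern. This gives \eqref{eq:decomposition} for $j=0$.

Suppose that \eqref{eq:decomposition} holds for $j-1$. Write $z\in V_{j-1}$ as
$H\theta+u+v$, where $\theta\in\Theta_{j-1}$, $u\in K_{I_j^+}$, and $v$ lies in
the remaining summands. The multiplier $\mu^j$ vanishes on the support of $v$
and equals $w$ on $I_j^+$. The cross term between $H\theta$ and $u$ is
therefore $2\theta_{I_j^+}^TBu=0$, and
\[
 q_{\mu^j}(z)=\theta^TM_j\theta+\sum_{i\in I_j^+}w_iu_i^2.
\]
Thus $q_{\mu^j}\ge0$ on $V_{j-1}$ exactly when (A3) holds for $j$. Its zeros
are then given by $\theta\in\Theta_j$ and $u=0$. Induction proves the
equivalence and \eqref{eq:decomposition}.

Finally, $\ker H\subseteq\Theta_j$, so
$\dim H\Theta_j=\dim\Theta_j-\dim\ker H$. The numbers $\dim K_J$ and
$\dim\ker H=\sum_J\bigl(m-\rank(a_i)_{i\in J}\bigr)$ depend only on the
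pattern.
\end{proof}

\section{The exact algorithm}\label{sec:algorithm}

Admissibility depends on the instance only through $m^{O(1)}$ numbers. We
eliminate the matrices $M_j$ while treating these numbers as indeterminates.
Only afterwards do we substitute their expressions in $\lambda$, whose degrees
grow with $n$. This order keeps the exponent of $n$ linear in $m$.

\subsection{A polynomial equation for admissibility}

Fix a pattern of length $d\le m$. Let $c(\lambda)$ list the entries of the
vectors $\lambda_j$, of the matrices $G_J$, and of the orthogonal projectors
from $\R^{m\times m}$ onto the spaces $\mathcal M_J$. The projectors are
rational and independent of $\lambda$. Use rational bases of the spaces
$R_{j-1}\cap R_j^\perp$ as coordinates on $\Lambda$. Then $c(\lambda)$ consists
of $m^{O(1)}$ rational functions of at most $m$ variables. They have the common
denominator $\prod_iw_i$, which is positive on $\Lambda$. Their numerators have
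degree at most $N+1$ and moderate size.

\begin{lem}\label{lem:equation}
Let $k_0,\ldots,k_d\in\{0,\ldots,p\}$. There is an integer polynomial
$\Phi(c,y)$ of degree at most $8$, constructed from $m,d,k_0,\ldots,k_d$ in
time $m^{O(1)}$, with the following property. For $\lambda\in\Lambda$, the real
solutions $y$ of $\Phi(c(\lambda),y)=0$ project onto the admissible lists
$(M_j)$ with $\dim\Theta_j=k_j$ for all $j$. Each solution also contains the
orthogonal projectors onto the spaces $\Theta_j$.
\end{lem}

\begin{proof}
Let $y$ consist of the $M_j$ and of further $p\times p$ matrices $P_j,X_j,C_j$.
Abbreviate
\[
 E_0:=\Gamma^T\Gamma,\qquad E_j:=I-P_{j-1}+P_{j-1}M_jP_{j-1}\quad(j\ge1).
\]
Impose (A1) and (A2), expressing membership in $\mathcal M_J$ by its projector.
Impose $P_{j-1}M_jP_{j-1}=C_jC_j^T$ for $j\ge1$. For $j\ge0$, impose
\[
 P_j=P_j^T=P_j^2,\qquad E_jP_j=0,\qquad E_jX_j=I-P_j,\qquad\tr P_j=k_j.
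\]
Since $E_j$ is symmetric, these last equations are solvable for $X_j$ exactly
when $P_j$ is the orthogonal projector onto $\ker E_j$ and this kernel has
dimension $k_j$. We have $\ker E_0=\Theta_0$. If $P_{j-1}$ projects onto
$\Theta_{j-1}$, then $C_j$ exists exactly when (A3) holds, and in that case
$\ker E_j=\Theta_j$. All the equations have degree at most $4$ in $(c,y)$. Let
$\Phi$ be the sum of the squares of their residuals.
\end{proof}

\subsection{Solving the equation}

\begin{lem}\label{lem:solve}
In moderate time, one can decide whether $\Phi(c(\lambda),y)=0$ has a real
solution with $\lambda\in\Lambda$. If it does, one can find a solution over a
number field of degree $2^{m^{O(1)}}n^{O(m)}$.
\end{lem}

\begin{proof}
Apply (QE) to $\exists y\,[\Phi(c,y)=0]$, with $c$ free. The running time and
the degrees of the output are $2^{m^{O(1)}}$. Substitute $c(\lambda)$, clear
the positive denominators, and add the inequalities defining $\Lambda$. The
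resulting formula has at most $m$ variables and $N+2^{m^{O(1)}}$ polynomials.
These have degree $2^{m^{O(1)}}N$ and moderate size. In moderate time, (SP)
decides this formula and, if it is satisfiable, returns a solution $\lambda$
over a field $\K_0=\Q(\alpha_0)$ of degree $2^{m^{O(1)}}n^{O(m)}$.

It remains to find $y$. Whenever the closed set $\{y\mid\Phi(c,y)=0\}$ is
nonempty, it has a unique point $y(c)$ that minimizes
$(\|y\|^2,y_1,y_2,\ldots)$ lexicographically. The relation $v=u^Ty(c)$ is
expressed by a formula with two quantifier blocks and free variables $(c,u,v)$.
Apply (QE) to this formula, and then set $c=c(\lambda)$.

For each integer vector $u$, exactly one $v$ satisfies the result. This $v$
must be a root of one of the output polynomials that is not identically zero in
$v$. It therefore has degree $2^{m^{O(1)}}$ over $\K_0$. By the primitive
element theorem, some such $v$ generates $\K:=\K_0(y(c))$ over $\K_0$. Hence
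$D:=[\K:\Q]$ satisfies the asserted bound.

Taking $u$ to be a unit vector and applying (SP) in the two variables
$(\alpha_0,v)$ computes each coordinate $y_i$ of $y(c)$ in moderate time.
Adjoin these coordinates one at a time, using primitive elements
$\alpha_i=\alpha_{i-1}+t_iy_i$ with integers $0\le t_i\le D^2$. Each $\alpha_i$
has degree at most $D$ and is an integer combination of
$\alpha_0,y_1,\ldots,y_i$ with coefficients at most $D^2$. The height
inequalities for sums and products \cite[Sections~1.5--1.6]{BG} show that its
minimal polynomial has moderate size, uniformly in $i$. Thus all adjunctions
together take moderate time. Factoring the minimal polynomials of $\alpha_0$
and the $y_i$ over the last field expresses them in that field.
\end{proof}

\subsection{Computing the singularity degree and the minimal face}

\begin{thm}\label{thm:algorithm}
There is a deterministic algorithm with the following specification. Its input
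is $A\in\Z^{m\times n}$ of rank $m$, with $0<m<n$, and $b\in\Z^m$, such that
$P(A,b)\ne\emptyset$ and all entries have bit length at most $\tau$. In
$2^{m^{O(1)}}n^{O(m)}\tau^{O(1)}$ bit operations it returns
\begin{enumerate}
\item $\sd(\mathcal R(A,b))$ and the maximum singularity degree of the reduced
formulation;
\item a shortest facial-reduction sequence for $\mathcal R(A,b)$, with a basis
of the subspace associated with each of its faces, including the minimal face.
\end{enumerate}
The output lies in one real number field of degree $2^{m^{O(1)}}n^{O(m)}$.
\end{thm}

\begin{proof}
List all patterns of length $d\le m$ and all tuples
$(k_0,\ldots,k_d)\in\{0,\ldots,p\}^{d+1}$. There are moderately many pairs.
Apply Lemma~\ref{lem:solve} to each. For each solution, solve the linear
equations \eqref{eq:follow} and \eqref{eq:blocks} for $\mu^1,\ldots,\mu^d$, and
compute bases of the spaces $V_j$ from \eqref{eq:decomposition}.

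By Proposition~\ref{prop:compression}, every list obtained is a multiplier
sequence. Conversely, Lemma~\ref{lem:patterns} and
Proposition~\ref{prop:compression} show that every multiplier sequence of
length at most $m$ has the same dimensions $(\dim V_0,\ldots,\dim V_d)$ as one
of the lists obtained.

By Theorem~\ref{thm:hu}, the least final dimension found is $\dim V_{\min}$.
The lists that attain it are complete. The shortest of them has length $d^*$,
and the longest strict one gives the maximum singularity degree. Return
$\max\{1,d^*\}$, and transform the matrices \eqref{eq:exposing} and the spaces
$V_j$ back to the original coordinates.
\end{proof}

For comparison, computing the maximum singularity degree of a general SDP is
NP-hard \cite{HuMax}.

Small nullity needs no compression. Let $C$ be a rational basis matrix of
$V_0$, with $p=n-m+1$ columns. In Lemma~\ref{lem:equation}, take $\Gamma=0$ and
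$d\le n-m$, and replace (A1) and (A2) by membership of $M_j$ in the rational
space $\{C^T\Diag(\mu)C\mid\one^T\mu=0\}$. The parameters $c$ are now rational
constants, and the same procedure takes time $2^{p^{O(1)}}(n\tau)^{O(1)}$.
Thus exact facial reduction takes polynomial time whenever $\min\{m,n-m\}$ is
bounded.

\section{An a priori error bound}\label{sec:error}

Fix the complete sequence of length $d=d^*$ found in the proof of
Theorem~\ref{thm:algorithm}. Its multipliers $\mu^j$ and projectors $\Pi_j$
have moderate size over one field $\K=\Q(\alpha)$. This controls the constants
in the facial-reduction steps. We also need a feasible matrix that is not too
close to the relative boundary of the minimal face.

\subsection{A quantitative Slater point}

\begin{lem}\label{lem:slater}
There is $Z^\circ\in\mathcal E(B)$ with $Z^\circ\succeq\delta\Pi_d$, where
$1\lesssim\delta$.
\end{lem}

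\begin{proof}
Replacing $B$ by $B\Diag(s)$ preserves multipliers, eigenvalues, and sizes.
Since the claim concerns only existence, we may assume that $s=\one$. Let $C$
be a basis matrix of $V:=V_d$ of moderate size, and put
\[
 \mathcal W:=\{C^T\Diag(\mu)C\mid\mu\in V^\perp\}.
\]
Since $\one\in V$, every $\mu\in V^\perp$ satisfies $\one^T\mu=0$. As
$V=V_{\min}$, the space $\mathcal W$ contains no nonzero positive semidefinite
matrix.

Let $S$ be the complement of $U$. By \eqref{eq:decomposition}, we have
$V=H\Theta_d\oplus K_U$, so the rows of $C$ indexed by $S$ have rank at most
$p$. A vector $\mu\in V^\perp$ is orthogonal to $K_U$ and hence agrees on $U$
with a vector in the row space of $B$. Thus
\[
 V^\perp=\range(B^T)+(V^\perp\cap\R^S).
\]
The second summand contributes matrices of rank at most $p$, which span a space
of dimension at most $p^2$. Therefore $\mathcal W$ has a basis
$T_1,\ldots,T_k$ of moderate size, with $k\le m+p^2$, in which all but at most
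$m$ matrices have rank at most $p$.

Let $\Omega(t):=I+\sum_it_iT_i$ and $f(t):=\det\Omega(t)$. The set
$\{t\mid\Omega(t)\succeq0\}$ has no nonzero recession direction, so it is
compact. Hence $f$ attains its maximum on this set at an interior point $t^*$.
There $\nabla f=0$, and $\nabla^2f=f\nabla^2\log f$ is negative definite.

We claim that $\|t^*\|\lesssim1$. The degree of $f$ in $t_i$ is at most
$\rank T_i$. Write each coefficient of $f$ as a polynomial in $\alpha$ of
degree less than $D:=[\K:\Q]$, and clear denominators. This gives an integer
polynomial $\widehat f(a,t)$ of moderate size. The minimal polynomial of
$\alpha$ and the derivatives $\partial\widehat f/\partial t_i$ form a square
system that vanishes at $(\alpha,t^*)$. Its Jacobian there is block triangular
and nonsingular. The product of the degree bounds in the separate variables is
at most $DN^mp^{p^2}$, and there are $m^{O(1)}$ variables.
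Lemma~\ref{lem:height} proves the claim.

Put $\Omega:=\Omega(t^*)$, $X:=C\Omega^{-1}C^T$, and $x:=\diag(X)$.
Stationarity gives $\langle T_i,\Omega^{-1}\rangle=0$ for all $i$. It follows
that $x\in V$ and that
$\tr\Omega^{-1}=\langle\Omega,\Omega^{-1}\rangle=\dim V$. The claim and
\eqref{eq:singular} now give
\[
 X\succeq\gamma\Pi_d,\qquad\|x\|\le1/\gamma
\]
for some $\gamma$ with $1\lesssim\gamma\le1$. Set $\eta:=\gamma^3$ and
\[
 Z^\circ:=\left(\one-\frac\eta2x\right)\left(\one-\frac\eta2x\right)^T
          +\eta X-\frac{\eta^2}4xx^T.
\]
This matrix has unit diagonal, its range lies in $V$, and
$Z^\circ\succeq\frac34\gamma^4\Pi_d$.
\end{proof}

\subsection{The constant in Sturm's bound}

For $Y\in\Sym^N$, define the residual
\[
 \rho(Y):=|Y_{00}-1|+\|(Y_{ii}-Y_{0i})_{i=1}^n\|
 +\|\begin{pmatrix}-b&A\end{pmatrix}Y\|+\dist(Y,\Sym^N_+).
\]
We follow Sturm's argument \cite{Sturm} and keep track of its constants.

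\begin{thm}\label{thm:error}
Under the hypotheses of Theorem~\ref{thm:algorithm}, every $Y\in\Sym^N$
satisfies
\[
 \dist(Y,\mathcal R(A,b))\le\kappa\bigl(\rho(Y)+\rho(Y)^{2^{-d^*}}\bigr),
 \qquad \log\kappa\le2^{m^{O(1)}}n^{O(m)}\tau^{O(1)}.
\]
Here $d^*\le\sd(\mathcal R(A,b))\le\min\{m,n-m\}$.
\end{thm}

\begin{proof}
The congruence by $Q$ changes distances and residuals by factors $n^{O(1)}$.
It suffices to consider $\mathcal E(B)$ and a matrix $Z$ with residual
\[
 \varepsilon:=\|\diag(Z)-\one\|+\|BZ\|+\dist(Z,\Sym^N_+).
\]
Let $Z_+$ be the nearest positive semidefinite matrix. Then
$\tr Z_+\le N+\sqrt N\varepsilon$, which settles the case $\varepsilon>1$.

Assume that $\varepsilon\le1$. Put $Z_j:=\Pi_jZ_+\Pi_j$ and
$e_j:=\varepsilon+\|Z-Z_j\|$. We have $\tr Z_j\le2N$ and $e_j=O(N)$. Since
$\|BZ_+\|\lesssim\varepsilon$, applying \eqref{eq:singular} to $B$ gives
$e_0\lesssim\varepsilon$. For $j\ge1$, applying it to
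$\Pi_{j-1}\Diag(\mu^j)\Pi_{j-1}$ gives
\[
 \tr((I-\Pi_j)Z_{j-1})\lesssim\langle\Diag(\mu^j),Z_{j-1}\rangle
 =(\mu^j)^T(\diag(Z_{j-1})-\one)\lesssim e_{j-1}.
\]
Because $Z_{j-1}\succeq0$,
\[
 \|Z_{j-1}-Z_j\|\le2\|(I-\Pi_j)Z_{j-1}\|
 \le2\sqrt{\tr(Z_{j-1})\tr((I-\Pi_j)Z_{j-1})}.
\]
Thus $e_j\le c\sqrt{e_{j-1}}$ for one constant $c$ with $1\le c\lesssim1$. It
follows that $e_d\le c^2e_0^{2^{-d}}\lesssim\varepsilon^{2^{-d}}$.

The linear map $\Delta\mapsto\diag(\Pi_d\Delta\Pi_d)$ has moderate size, and
its range contains $\one$ and $\diag(Z_d)$. By \eqref{eq:singular}, there is a
symmetric $\Delta=\Pi_d\Delta\Pi_d$ with $\diag(Z_d+\Delta)=\one$ and
$\|\Delta\|\lesssim e_d$. By Lemma~\ref{lem:slater},
\[
 \widehat Z:=\frac{\delta(Z_d+\Delta)+\|\Delta\|Z^\circ}{\delta+\|\Delta\|}
\]
lies in $\mathcal E(B)$. Moreover,
$\|\widehat Z-Z_d\|\le\|\Delta\|(1+3N/\delta)\lesssim e_d$.
\end{proof}

\subsection{Optimization without Slater's condition}

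\begin{cor}\label{cor:optimization}
Under the same hypotheses, let $v^*$ be the minimum of $\langle C,Y\rangle$
over $\mathcal R(A,b)$, where $C$ is a symmetric integer matrix. Let
$0<\epsilon<1$, and let $\tau$ also bound $\log(1/\epsilon)$ and the bit
lengths of the entries of $C$. In $2^{m^{O(1)}}n^{O(m)}\tau^{O(1)}$ bit
operations, one can find a rational $Y$ with
\[
 \dist(Y,\mathcal R(A,b))\le\epsilon,\qquad
 |\langle C,Y\rangle-v^*|\le\epsilon.
\]
The dual SDP has a rational feasible solution of moderate size and value at
least $v^*-\epsilon$.
\end{cor}

\begin{proof}
Work with $\mathcal E(B)$, and write $C$ for the transformed objective. For
$0<\eta<1$, let $\mathcal K_\eta$ be the set of $Z\succeq-\eta I$ for which all
entries of $\diag(Z)-\one$ and $BZ$ are at most $\eta$ in absolute value. This
set has a polynomial-time separation oracle and lies in a ball of radius
$O(N)$. It contains the ball of radius $\eta/(1+\|B\|)$ around each point of
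$\mathcal E(B)$.

The ellipsoid method \cite[Corollary~4.2.7]{GLS} therefore finds a rational
$Z\in\mathcal K_{2\eta}$ with $\langle C,Z\rangle\le v^*+\eta$, in time
polynomial in the input length and $\log(1/\eta)$. The residual of $Z$ is
$O(N\eta)$. By Theorem~\ref{thm:error} and $2^{d^*}\le2^m$, a moderate value of
$\log(1/\eta)$ gives both estimates.

For the dual statement, consider matrices $Z\succeq0$ of trace $N$. Choose
$\eta$, with $\log(1/\eta)$ moderate, so that a residual at most $\eta$ implies
$\langle C,Z\rangle\ge v^*-\epsilon/2$. With $R:=2N\|C\|/\eta$, all these
matrices satisfy
\[
 \langle C,Z\rangle+R\|\diag(Z)-\one\|+R\|BZ\|\ge v^*-\epsilon/2.
\]
The minimax theorem gives $y\in\R^N$ and $L\in\R^{m\times N}$, each of norm at
most $R$, such that
\[
 \one^Ty+N\lambda_{\min}\bigl(C-\Diag(y)-\tfrac12(B^TL+L^TB)\bigr)
 \ge v^*-\epsilon/2.
\]
Add this least eigenvalue minus $\epsilon/(4N)$ to every entry of $y$. The dual
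slack then dominates $\epsilon I/(4N)$, and $\one^Ty\ge v^*-3\epsilon/4$.
Rounding $y$ and $L$ to moderately many bits completes the proof.
\end{proof}

\section{Sharpness and hardness}\label{sec:limits}

In this section we often view a matrix in $\mathcal E(B)$ as the Gram matrix of
$N$ unit vectors that satisfy the linear relations given by the rows of $B$.
After scaling, every rational $B$ whose last $n$ columns have rank $m$ arises
from integer data $(A,b)$. The case $b=0$ corresponds to $B\one=0$.

\subsection{The algebraic degree}

The factor $n^{O(m)}$ cannot be removed from the degree of the field in
Theorem~\ref{thm:algorithm}.

\begin{prop}\label{prop:degree}
Fix $m=4g$. There are instances with $b=0$ and arbitrarily large $n$ for which
the entries of every complete multiplier sequence generate a field of degree
$\Omega(n^g)$ over $\Q$.
\end{prop}

\begin{proof}
For $b=0$, every $V_j$ has the form $\R\one\oplus(\{0\}\times V_j')$, with
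$V_0'=\ker A$. After deleting its zeroth entry, a multiplier for the next step
is a vector $\mu\perp V_j'$ with $q_\mu\ge0$ on $V_j'$.

Let $f$ be a monic irreducible rational polynomial of degree $k\ge2$ with real
roots $\alpha=\alpha_1<\cdots<\alpha_k$. For example,
$\prod_{i=1}^k(t-4i)+2$ is Eisenstein at $2$ and has $k$ real roots. Choose
rationals $t_i$ with $\alpha_1<t_1<\alpha_2<\cdots<\alpha_k<t_k$. Interlacing
gives
\[
 \phi(t):=\frac{f(t)}{\prod_i(t-t_i)}=1-\sum_{i=1}^k\frac{c_i}{t_i-t}
\]
with rational $c_i>0$. Choose rationals $r_1<\alpha<r_2<t_1$. For $e=1,2$,
define affine functions $\ell_{ei}(t)=u_{ei}+tv_{ei}$ by
\[
 \ell_{e0}(t):=\frac{r_e-t}{\phi(r_e)},\qquad
 \ell_{ei}(t):=\frac{(t_i-r_e)(t_i-t)}{c_i}\quad(1\le i\le k).
\]
Then $\sum_{i\ge1}1/\ell_{ei}(t)=(\phi(r_e)-\phi(t))/(t-r_e)$. At $t=\alpha$
this equals $-1/\ell_{e0}(\alpha)$. By the Cauchy--Schwarz inequality, the form
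\[
 Q_e(t):\ y\mapsto
 \ell_{e0}(t)\Bigl(\sum_{i=1}^ky_i\Bigr)^2+\sum_{i=1}^k\ell_{ei}(t)y_i^2
\]
is positive semidefinite, singular, and nonzero at $t=\alpha$. It is positive
definite at $t=r_e$.

Homogenize by replacing $\ell_{ei}(t)$ with $\xi u_{ei}+\zeta v_{ei}$. For each
$e$, the pairs $(\xi,\zeta)$ that make $Q_e$ positive semidefinite form a
convex planar cone with $(1,\alpha)$ on its boundary and $(1,r_e)$ in its
interior. The two cones lie on opposite sides of the line spanned by
$(1,\alpha)$, and neither contains $-(1,\alpha)$. Their intersection is the ray
through $(1,\alpha)$.

Let $\beta_0$ be a large integer, and let $\beta_i=1$ for $i\ge1$. On the
$4(k+1)$ variables $x_{ei}^\pm$, impose the four independent equations
\begin{gather*}
 \sum_{i=0}^k\beta_i(x_{ei}^+-x_{ei}^-)=0\quad(e=1,2),\\
 \sum_{e,i}\beta_i^2u_{ei}(x_{ei}^++x_{ei}^-)=0,\qquad
 \sum_{e,i}\beta_i^2v_{ei}(x_{ei}^++x_{ei}^-)=0.
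\end{gather*}
Their kernel is invariant under exchanging $x^+$ and $x^-$. The vectors in the
row space that are fixed by this exchange are
$\mu_{ei}^\pm=\beta_i^2(\xi u_{ei}+\zeta v_{ei})$. For these vectors, $q_\mu$
splits over the symmetric and antisymmetric parts of the kernel. On the
antisymmetric part it is twice the direct sum of the two homogenized forms. So
$q_\mu\ge0$ forces $\zeta=\alpha\xi$ and $\xi\ge0$.

Conversely, take $(\xi,\zeta)=(1,\alpha)$. The vectors $(u_{e0},v_{e0})$,
$e=1,2$, are independent. On the symmetric part, the last two equations thus
bound the coordinates with $i=0$ by $O(\beta_0^{-2})$ times the norm of the
others. Their contribution to $q_\mu$ is $O(\beta_0^{-2})$ times the square of
that norm. All other coefficients of $q_\mu$ are positive and independent of
$\beta_0$. For large $\beta_0$, we obtain a strict step.

Now let $\mu$ be any multiplier giving a strict first step. Averaging it with
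its image under the exchange gives another one, for which $\xi>0$. Hence
$\alpha=\zeta/\xi$ lies in the field generated by the entries of $\mu$.

Finally, take the direct sum of $g$ such systems whose degrees are distinct
primes in $[k,2k]$, for large $k$. By induction, every $V_j'$ is a direct sum
over the $g$ systems. A complete sequence must reduce each summand, and the
first step that does so restricts to a strict first step for that system. The
field therefore contains $g$ numbers of distinct prime degrees at least $k$.
Its degree is at least $k^g$, while $n\le4g(2k+1)$.
\end{proof}

\subsection{The H\"older exponent}

\begin{prop}\label{prop:exponent}
For every $m\ge1$, there is an instance with $n=2m+1$ and $b=0$ that admits no
H\"older error bound with exponent greater than $2^{-m}$.
\end{prop}

\begin{proof}
Use unit vectors $c,c'$ and $u_j,v_j$, $j=1,\ldots,m$. Let $c_j$ denote $c$ for
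odd $j$ and $c'$ for even $j$. Impose
\[
 u_1+v_1-2c_1=0,\qquad u_j+v_j-2c_j=u_{j-1}-v_{j-1}\quad(j\ge2).
\]
By induction, every solution has $u_j=v_j=c_j$.

Now take $c\perp c'$ and
$u_j,v_j=(\cos\vartheta_j)c_j\mp(\sin\vartheta_j)c_{j+1}$, with angles in
$[0,\pi/2]$ defined by $1-\cos\vartheta_1=\varepsilon$ and
$1-\cos\vartheta_j=\sin\vartheta_{j-1}$. Only the first relation is violated,
and the residual is $O(\varepsilon)$. Since
$\sin^2\vartheta_j\ge1-\cos\vartheta_j$, we get
\[
 \langle v_m-u_m,c_{m+1}\rangle=2\sin\vartheta_m\ge2\varepsilon^{2^{-m}}.
\]
This linear function of the Gram matrix vanishes on the feasible set.
\end{proof}

\subsection{Unrestricted rank}

No polynomial-time algorithm is known for the following homogeneous form of
strict semidefinite feasibility: given symmetric integer matrices
$Q_1,\ldots,Q_l$ of order $k$, decide whether some $X\succ0$ satisfies
$\langle Q_j,X\rangle=0$ for all $j$.

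\begin{prop}\label{prop:hard}
Strict semidefinite feasibility reduces in polynomial time to deciding whether
$\sd(\mathcal R(A,0))=1$.
\end{prop}

\begin{proof}
Consider vector unknowns $u_1,\ldots,u_k,v_1,\ldots,v_k,h$ subject to
\begin{equation}\label{eq:vectors}
 \sum_{i,i'}(Q_j)_{ii'}\langle u_i,u_{i'}\rangle=0\quad(1\le j\le l),\qquad
 \langle u_i,v_{i'}\rangle=\delta_{ii'}\|h\|^2\quad(1\le i,i'\le k).
\end{equation}
In a yes-instance, there is a solution with linearly independent vectors: take
the $u_i$ with Gram matrix $X$, take $h$ in a new orthogonal direction, and add
further new directions to a scaled dual basis to get the $v_i$. In a
no-instance, the $u_i$ are dependent in every solution, which forces $h=0$.

By polarization, each equation has the form
$\sum_t\|f_t\|^2=\sum_t\|g_t\|^2$, where the $f_t$ and $g_t$ are nonzero
integer combinations of the unknowns. Replace it by new pairwise orthogonal
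unknowns $f_t',g_t'$ with
\[
 \|f_t'\|=\|f_t\|,\qquad\|g_t'\|=\|g_t\|,\qquad
 \Bigl\|\sum_tf_t'\Bigr\|=\Bigl\|\sum_tg_t'\Bigr\|.
\]
Orthogonality of $f$ and $g$ means $\|f+g\|=\|f-g\|$. We thus obtain a list of
equations $\|F_r(y)\|=\|G_r(y)\|$ in unknowns $y$, with integer linear forms
$F_r,G_r$. Include also the trivial equations $\|y_i\|=\|y_i\|$.

Let $V_0$ be the image of the injective linear map
\[
 (y,\omega)\longmapsto\bigl(\omega_r\pm F_r(y),\ \omega_r\pm G_r(y)\bigr)_r.
\]
It contains $\one$, so it defines an instance with $b=0$. If the four vectors
indexed by $r$ have unit length, then $\|F_r\|=\|G_r\|$. Thus each feasible
matrix gives a solution of \eqref{eq:vectors}.

Conversely, any sufficiently short vectors $u_i,v_i,h$ extend to a matrix
$Z\in F(V_0)$. Place each of $f_t'$, $g_t'$, and $\omega_r$ in a new orthogonal
direction, with lengths $\|f_t\|$, $\|g_t\|$, and $\sqrt{1-\|F_r\|^2}$. Then
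$\|\diag(Z)-\one\|$ is at most a constant times the residual in
\eqref{eq:vectors}, and linear independence is preserved. A yes-instance
therefore has $d^*=0$ and singularity degree one.

In a no-instance, the coordinate $h$ vanishes on $V_{\min}$. If $d^*\le1$, some
$\mu$ with $\one^T\mu=0$ satisfies $q_\mu\ge h^2$ on $V_0$. Take orthonormal
$e_0,\ldots,e_k$, and extend a fixed small multiple of the vectors $u_i=te_i$,
$v_i=e_i$, $h=\sqrt t\,e_0$. As $t\downarrow0$,
\[
 \Omega(t)=\|h\|^2\le\mu^T(\diag(Z)-\one)=O(t^2),
\]
a contradiction. Hence the singularity degree is at least two.
\end{proof}

\subsection{Instances without a binary solution}\label{sub:empty}

Deciding whether $\sum_i\|c_i\|\ge t$, for nonzero $c_i\in\Z^2$ and a positive
integer $t$, is a form of the sum-of-square-roots problem \cite{GGJ}. It is not
known to be solvable in polynomial time.

\begin{prop}\label{prop:sqrt}
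This problem reduces in polynomial time to deciding whether
$\mathcal R(A,b)\ne\emptyset$ for $m=2$.
\end{prop}

\begin{proof}
Put $\ell:=\sum_i\|c_i\|$. Replace each $c_i$ by its eight images, counted with
multiplicity, under sign changes and exchange of coordinates. The new list
satisfies $\sum_ic_i=0$ and $\sum_ic_ic_i^T/\|c_i\|=4\ell I$. On unit vectors
$v_1,v_2,u_i$, impose
\[
 \sum_ic_{i1}u_i=4tv_1,\qquad\sum_ic_{i2}u_i=4tv_2.
\]
Negating $v_2$ and suitably permuting the $u_i$ preserves these relations. If
they are feasible, averaging the two Gram matrices gives a solution with
$v_1\perp v_2$. Then
\[
 8t=\sum_i\langle u_i,c_{i1}v_1+c_{i2}v_2\rangle\le8\ell.
\]
Conversely, if $t\le\ell$, take orthonormal $v_1,v_2,v_3$ and
\[
 u_i=\frac t\ell\cdot\frac{c_{i1}v_1+c_{i2}v_2}{\|c_i\|}
     +\sqrt{1-t^2/\ell^2}\;v_3.\qedhere
\]
\end{proof}

\section{Conclusion}

The parameter $\min\{m,n-m\}$, which bounds the singularity degree of an
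equality-generated SDP--RLT relaxation, also controls the cost of computing it.
When this parameter is bounded and a binary solution exists, the singularity
degree and the minimal face can be found exactly in polynomial time. For fixed
$m$, polynomially many digits of accuracy in the constraints guarantee
closeness to the feasible set.

The algorithm uses quantifier elimination and is not intended for practical
computation. Proposition~\ref{prop:degree} shows that an explicit sequence can
require a field of degree $n^{\Omega(m)}$. It leaves open whether the
singularity degree alone can be computed in time $f(m)(n\tau)^{O(1)}$.

\appendix
\section{A bound for nonsingular zeros}

The following estimate is a weak form of the multihomogeneous arithmetic
B\'ezout inequality; see \cite{DKS} for sharper results. We include a direct
proof by the classical annihilating-polynomial argument.

\begin{lem}\label{lem:height}
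Let $f_1,\ldots,f_k\in\Z[t_1,\ldots,t_k]$ have degree at most $d_l\ge1$ in
$t_l$. Suppose that the absolute values of the coefficients of each $f_i$ sum
to at most $L\ge1$. Put $E:=2(k+1)^kd_1\cdots d_k$. If $\xi\in\R^k$ is a common
zero with nonsingular Jacobian, then $|\xi_j|\le1+E^{k+1}L^{kE}$ for every $j$.
\end{lem}

\begin{proof}
Fix $j$. We seek a nonzero integer polynomial $G(u_1,\ldots,u_k,v)$, of degree
less than $E$ in each variable, such that $G(f_1(t),\ldots,f_k(t),t_j)=0$
identically. This is a homogeneous linear system in $E^{k+1}$ coefficients.
The composite polynomial has degree less than $E(k+1)d_l$ in $t_l$, so there
are at most $E^{k+1}/2$ equations. Their coefficients are at most $L^{kE}$ in
absolute value.

By Siegel's lemma \cite[Section~2.9]{BG}, a homogeneous integer system with $r$
unknowns, at most $r/2$ equations, and coefficients bounded by $H\geq1$ has a
nonzero integer solution bounded by $rH$. Thus $G$ exists, with coefficients at
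most $E^{k+1}L^{kE}$ in absolute value.

By the inverse function theorem, near $\xi$ the coordinate $t_j$ is a
continuous function $\psi(u)$ of $u=f(t)$. Hence $G(u,\psi(u))=0$ for $u$ near
zero, and $\psi(0)=\xi_j$. Write $G=\sum_\beta u^\beta G_\beta(v)$, and let
$\nu$ be the least $|\beta|$ with $G_\beta\ne0$. Replace $u$ by $\epsilon u$,
divide by $\epsilon^\nu$, and let $\epsilon\to0$. This gives
\[
 \sum_{|\beta|=\nu}u^\beta G_\beta(\xi_j)=0\qquad\text{for all }u.
\]
So $\xi_j$ is a root of a nonzero integer polynomial $G_\beta$, and Cauchy's
root bound applies.
\end{proof}

\end{document}
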